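# Minimax Prediction Bounds for Regular Generalized Linear Models without Curvature Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Courtade gave lower bounds on the $L_2$ and entropic prediction risks of canonical generalized linear models whose cumulant function has bounded second derivative. Their bounds depend on that curvature and on the spectrum of the design. We remove both dependences by measuring error on the model's own scale.

Consider independent observations from nondegenerate one-parameter exponential families with open natural parameter spaces, with the canonical link and any fixed design of rank $r$. Over the whole parameter space, the minimax prediction risk in summed squared Hellinger distance is at least $cr$. More precisely, no predictor attains loss at most $\varepsilon r$ with worst-case probability above $(C\varepsilon)^{r/2}$. The constants $c,C$ are universal, and the exponent is optimal. If the cumulant functions are finite on $\mathbb R$, the entropic prediction risk in variance-stabilized coordinates is at least $r/20$. This implies the theorem of Lee and Courtade, with the rank in place of their spectral ratio.

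## 1 Introduction

We observe a vector $X=(X_1,\dots,X_n)$ whose law $P_\theta$ depends on an unknown $\theta\in\Theta\subseteq\mathbb R^d$. The dependence is through the linear predictors $\eta_i=m_i^\top\theta$, where $m_1^\top,\dots,m_n^\top$ are the rows of a known design matrix $M$. In a prediction problem, the goal is to learn the $\eta_i$, or the distributions that they index.

### 1.1 Generalized linear models

For each $i$, let $\nu_i$ be a $\sigma$-finite measure on $\mathbb R$ that is not concentrated at one point. Put
$$
\Phi_i(t)=\log\int e^{tx}\nu_i(dx),\qquad J_i=\{t:\Phi_i(t)<\infty\},\qquad P_{i,t}(dx)=e^{tx-\Phi_i(t)}\nu_i(dx).
$$
In the canonical generalized linear model (GLM), the observations are independent and
$$
X_i\sim P_{i,m_i^\top\theta},\qquad \theta\in\Theta:=\{\theta: m_i^\top\theta\in J_i\text{ for all }i\}. \tag{1}
$$
We call the model *regular* if every $J_i$ is open and $\Theta\neq\emptyset$. Known offsets and dispersions can be absorbed into $\nu_i$, after rescaling $X_i$. Gaussian, logistic and Poisson regression have $J_i=\mathbb R$. In gamma and negative binomial regression, the $J_i$ are open half-lines.

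### 1.2 Prediction risks

Lee and Courtade [14] study the risks
$$
R_2=\inf_{\hat\theta}\sup_\theta \mathbb E\|M\hat\theta-M\theta\|_2^2,\qquad
R_{\rm ent}=\inf_{\hat\theta}\sup_{\Pi}\sum_{i=1}^n e^{2h(m_i^\top\theta\mid m_i^\top\hat\theta)} .
$$
Here $\Pi$ ranges over priors, $h$ is differential entropy, and zero rows contribute zero. We omit the normalizing factor $1/n$ throughout. They take $\Phi_i=\Phi/s$, with dispersion $s>0$ and $\Phi''\le L$ on $\mathbb R$. Their main theorem states that
$$
R_2,\ R_{\rm ent}\ \gtrsim\ \frac sL\cdot\frac{\|\Lambda_M\|_1^2}{\|\Lambda_M\|_2^2}, \tag{2}
$$
where $\Lambda_M$ is the vector of eigenvalues of $M^\top M$, and $\gtrsim$ hides a universal constant.

The bound (2) has three limitations. First, the spectral ratio is at most the rank, and can be close to one at any rank. Second, the curvature assumption excludes Poisson, gamma and negative binomial regression. Third, a large error in $\eta_i$ need not be a large error in prediction. In logistic regression, for instance, $R_2=\infty$ for every $M\ne0$, simply because an estimator takes finitely many values.

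We therefore use two intrinsic measures of error. Write $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. The *Hellinger prediction loss* of a tuple $Q=(Q_1,\dots,Q_n)$ of probability measures, and the corresponding risk, are
$$
\ell(\theta,Q)=\sum_{i=1}^n H^2(P_{i,m_i^\top\theta},Q_i),\qquad R_H=\inf_{\hat Q}\sup_{\theta\in\Theta}\mathbb E\,\ell(\theta,\hat Q).
$$
A *predictor* $\hat Q=\hat Q(X)$ may be randomized and need not belong to the model. When $J_i=\mathbb R$, we also consider entropies in the variance-stabilizing coordinate
$$
\tau_i(t)=\int_0^t\sqrt{\Phi_i''(v)}\,dv .
$$

On these scales the rank alone gives a lower bound, with a constant independent of the families, the offsets and the design. Section 2 states and discusses the results. Section 3 gives the main argument, and the appendix contains the remaining proofs.

## 2 Main Results and Discussion

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every regular GLM (1) with $r=\operatorname{rank}(M)\ge1$.*

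*(a) For every predictor $\hat Q$ and every $\varepsilon>0$,*
$$
\inf_{\theta\in\Theta}P_\theta\big(\ell(\theta,\hat Q)\le\varepsilon r\big)\le (C\varepsilon)^{r/2}. \tag{3}
$$
*In particular, $R_H\ge r/(8C)$.*

*(b) If $J_i=\mathbb R$ for all $i$, there is a prior under which*
$$
\sum_{i=1}^n e^{2h(\tau_i(m_i^\top\theta)\mid X)}\ge \frac r{20}. \tag{4}
$$

The bound on $R_H$ follows from (3) with $\varepsilon=1/(4C)$. Since Kullback–Leibler divergence is at least $2H^2$, the minimax Kullback–Leibler prediction risk is also $\gtrsim r$.

Theorem 1 contains (2). Indeed, if $\Phi_i''\le L/s$, then
$$
h(\tau_i(\eta_i)\mid X)\le h(\eta_i\mid X)+\tfrac12\log(L/s).
$$
Conditioning on a function of $X$ in place of $X$ can only increase entropy, so (4) gives $R_{\rm ent}\ge rs/(20L)$. The maximum entropy property of the Gaussian gives $R_2\ge R_{\rm ent}/(2\pi e)$. Finally, $r\ge\|\Lambda_M\|_1^2/\|\Lambda_M\|_2^2$ by Cauchy–Schwarz.

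In this special case, a short argument also gives the best constants.

**Proposition 2.** *If $J_i=\mathbb R$ and $\Phi_i''\le L/s$ for all $i$, then*
$$
R_2\ge \frac sL\operatorname{rank}(M),\qquad R_{\rm ent}\ge 2\pi e\,\frac sL\operatorname{rank}(M).
$$
*Both are equalities, for every $M$, in the Gaussian model $\Phi_i(t)=Lt^2/(2s)$.*

The $L_2$ half of Proposition 2 also follows directly from the van Trees inequality, and we claim no novelty for it.

Restricting $\theta$ to coordinates that index linearly independent columns gives a bound for sparse parameters.

**Corollary 3.** *Suppose $J_i=\mathbb R$ for all $i$, $M\neq0$ and $k\ge1$. Theorem 1 and the lower bounds of Proposition 2 hold over $\{\theta:\|\theta\|_0\le k\}$, with $\min\{k,\operatorname{rank}(M)\}$ in place of the rank.*

If the entries of $M$ have a joint density, as in a Gaussian design, then almost every realization has rank $\min(n,d)$. No estimates of singular values are needed to apply the results.

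### 2.1 Related work

The closest work is [14], from which we take the entropic formulation. Its predecessor [15] treats estimation error under the same curvature assumption. Chen, Guntuboyina and Zhang [8] give general Bayes risk bounds in terms of small-ball probabilities, a viewpoint that we use for (3).

Rigollet [17] and Abramovich and Grinshtein [1] study Kullback–Leibler risk under two-sided curvature conditions. The lower bounds of [1] contain a ratio of curvature bounds and a ratio of sparse eigenvalues of the design. Neither ratio appears here. For well-conditioned sparse problems, however, [1] obtains a factor $\log(ed/k)$ that Corollary 3 does not.

Li, Yi and Neykov [16] characterize the $L_2$ risk over star-shaped subsets of a box. They allow more general constraints than we do, but their constants depend on the box and the family.

Baraud and Chen [5] prove upper bounds for the loss $\ell$ whose constants do not depend on the family or the design. For a GLM with one common family, their Theorem 1 and equation (15) give $R_H\lesssim r\log(en/r)$. To our knowledge, no lower bound with the same uniformity has been published. Combining their result with Theorem 1 gives
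$$
r\ \lesssim\ R_H\ \lesssim\ r\log(en/r) \tag{5}
$$
for every regular GLM with a common family and $r\ge1$. Thus our lower bound is within a logarithmic factor of the truth in each such model and for each design. We do not address that factor here.

### 2.2 Sharpness and the role of the assumptions

Consider the Gaussian model with unit variance and any design. Least squares satisfies $\ell\le \chi_r^2/8$. Integrating the Gaussian density over a cube inscribed in a ball gives
$$
\mathbb P(\chi_r^2\le8\varepsilon r)\ge e^{-4\varepsilon r}(16\varepsilon/\pi)^{r/2}.
$$
Hence the exponent in (3) cannot be improved. By Proposition 2, the order of (4) cannot be improved either. We have not optimized $C$.

Regularity cannot be dropped from (a). Take $\nu_i=\delta_0+a\,e^{-|x|}(1+x^2)^{-1}dx$ with $a>0$. Then $J_i=[-1,1]$, and every $P_{i,t}$ puts mass at least $1/(1+\pi a)$ at zero. For fixed $M$, it follows that $R_H\to0$ as $a\to0$.

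We prove (b) only when the cumulant functions are finite on $\mathbb R$, as they are in [14].

## 3 Key Points of the Proof of Theorem 1

Zero rows carry no information and contribute nonnegative loss, so we discard them. Restricting $\theta$ to a complement of $\ker M$, we may assume that $d=r$. Throughout this section, $J_i=\mathbb R$ for all $i$. Section 4.4 removes that assumption from part (a).

The Fisher information is
$$
\mathcal I(\theta)=\sum_i\Phi_i''(m_i^\top\theta)\,m_im_i^\top .
$$
The difficulty is that $\Phi_i''$ may change by arbitrarily large factors on the scale of the estimation error. We place the prior at an approximate local maximum of $\det\mathcal I$, that is, at an approximate mode of the Jeffreys density. The upper bound on the determinant forces the posterior to occupy a large volume. The first-order condition at the mode prevents the $\Phi_i''$ from being small on average. The Brascamp–Lieb inequality then converts volume into errors in the individual rows.

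### 3.1 Tools

For a positive definite matrix $D$, write $|v|_D^2=v^\top Dv$. Our first lemma is a form of Pearson's inequality between skewness and kurtosis.

**Lemma 4.** *The function $\log\Phi_i''+2\Phi_i$ is convex.*

*Proof.* Since $\Phi_i''(t)$ is the variance of $P_{i,t}$,
$$
\Phi_i''(t)e^{2\Phi_i(t)}=\tfrac12\iint(x-y)^2e^{t(x+y)}\nu_i(dx)\nu_i(dy).
$$
The right side is log-convex by Hölder's inequality. ∎

**Lemma 5** (Geometric Brascamp–Lieb inequality [4, 7]). *Let $u_i\in\mathbb R^r$ be unit vectors and let $w_i>0$ satisfy $\sum_iw_iu_iu_i^\top=\mathrm{Id}$. For integrable $\varphi_i\ge0$,*
$$
\int_{\mathbb R^r}\prod_i\varphi_i(u_i^\top\theta)^{w_i}d\theta\le\prod_i\Big(\int_{\mathbb R}\varphi_i\Big)^{w_i}.
$$
*For a random vector $\theta$ with finite entropy and second moments, $h(\theta)\le\sum_iw_ih(u_i^\top\theta)$.*

**Lemma 6.** *Let $U:\mathbb R^r\to\mathbb R$ be smooth, with $\nabla^2U\succeq D\succ0$ and minimizer $z$. If $\theta$ has density proportional to $e^{-U}$, then*
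$$
\mathbb E|\theta-z|_D^2\le\mathbb E\langle\theta-z,\nabla U(\theta)\rangle=r. \tag{6}
$$
*If also $\det\nabla^2U\le A$ on $\{|\theta-z|_D\le\sqrt r\}$, then*
$$
\int e^{-U}\ge e^{-U(z)}A^{-1/2}\Big(\frac\pi{4e}\Big)^{r/2}. \tag{7}
$$

The function $\det\mathcal I$ need not have a maximum, and it may grow arbitrarily fast. The next lemma supplies a substitute.

**Lemma 7.** *For every $\gamma\in(0,1)$ there are $\theta_0\in\mathbb R^r$ and $D\succ0$ such that*
$$
\det(\mathcal I(\theta)+D)\le e^{2\gamma}\det\mathcal I(\theta_0)\qquad\text{whenever }|\theta-\theta_0|_D\le1/\gamma, \tag{8}
$$
*and such that $g=\nabla\log\det\mathcal I(\theta_0)$ satisfies*
$$
|\langle g,v\rangle|\le\gamma|v|_D\qquad\text{for all }v. \tag{9}
$$

Lemmas 6 and 7 are proved in Sections 4.1 and 4.2.

### 3.2 Normalization and the priors

Fix $0<\gamma<1/\sqrt r$ and apply Lemma 7. Its conclusions are invariant under affine changes of parameter, so we may assume that $\theta_0=0$ and $\mathcal I(0)=\mathrm{Id}$. Rescale each $X_i$ so that $\|m_i\|_2=1$, center it under $P_0$, and take its law under $P_0$ as $\nu_i$. These operations preserve Hellinger distances and change $\tau_i(\eta_i)$ only by an additive constant.

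Now $\Phi_i(0)=\Phi_i'(0)=0$, so $\Phi_i\ge0$. Set $w_i=\Phi_i''(0)$ and $\kappa_i=(\log\Phi_i'')'(0)$. Then
$$
\sum_iw_im_im_i^\top=\mathrm{Id},\qquad 0<w_i\le1,\qquad\sum_iw_i=r,\qquad g=\sum_iw_i\kappa_im_i. \tag{10}
$$
The convex function in Lemma 4 lies above its tangent at zero. Therefore
$$
\Phi_i''(t)\ge w_i\,e^{\kappa_it-2\Phi_i(t)}\qquad\text{for all }t\in\mathbb R. \tag{11}
$$
We have no bound on the individual $\kappa_i$. They will enter only through $g$.

Define
$$
F(\theta)=\sum_i\Phi_i(m_i^\top\theta),\qquad V(\theta)=F(\theta)+\tfrac12|\theta|_D^2,\qquad Z_a=\int e^{-aV}.
$$
Thus $\nabla^2F=\mathcal I$, and $P_\theta$ has density $p_\theta(x)=e^{\langle M^\top x,\theta\rangle-F(\theta)}$ with respect to $P_0$. Let $\Pi_a$ be the prior with density $e^{-aV}/Z_a$. It is a conjugate prior [9] multiplied by a Gaussian factor.

### 3.3 The entropic bound

Let $\theta\sim\Pi_2$. By (7) and (8),
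$$
Z_2\ge e^{-\gamma}\Big(\frac\pi{8e}\Big)^{r/2}. \tag{12}
$$
By (6), $\mathbb E\langle\theta,\nabla F\rangle+\mathbb E|\theta|_D^2=r/2$. Convexity gives $0\le F\le\langle\theta,\nabla F\rangle$. Hence
$$
I(\theta;X)\le\mathbb E\,\mathrm{KL}(P_\theta\|P_0)=\mathbb E[\langle\theta,\nabla F\rangle-F]\le \frac r2-\mathbb EF .
$$
Since $h(\theta)=\log Z_2+2\mathbb EV\ge\log Z_2$, we obtain
$$
h(\theta\mid X)\ge\log Z_2-\frac r2+\mathbb EF. \tag{13}
$$

Applying Lemma 5 to each posterior and averaging gives $\sum_iw_ih(\eta_i\mid X)\ge h(\theta\mid X)$. Each $\eta_i$ has finite variance, so all these entropies are finite. A change of variables gives
$$
2h(\tau_i(\eta_i)\mid X)=2h(\eta_i\mid X)+\mathbb E\log\Phi_i''(\eta_i).
$$
The last expectation exceeds $-\infty$ by (11). The left side is less than $+\infty$ because $\tau_i(t)^2\le t\Phi_i'(t)$, so that $\tau_i(\eta_i)$ has finite variance.

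Using (10) and (11), and then (9) and (13), we find
$$
\begin{aligned}
\sum_iw_i\big[2h(\tau_i(\eta_i)\mid X)-\log w_i\big]
&\ge2h(\theta\mid X)+\mathbb E\langle g,\theta\rangle-2\mathbb EF\\
&\ge2\log Z_2-r-\gamma\sqrt r .
\end{aligned}
$$
Jensen's inequality with weights $w_i/r$, together with (12), now yields
$$
\sum_ie^{2h(\tau_i(\eta_i)\mid X)}\ge r\exp\Big(\frac{2\log Z_2-r-\gamma\sqrt r}{r}\Big)\ge\frac{\pi}{8e^2}\,e^{-3\gamma}\,r .
$$
Since $\pi/(8e^2)>1/20$, a small enough $\gamma$ proves part (b). ∎

### 3.4 The Hellinger bound

Call a prior *$(u,b)$-diffuse* if there is a measurable $\beta\ge0$ such that $\mathbb E\beta(X)\le b$ and, for almost every $x$,
$$
\mathbb P\big(\ell(\theta,Q)\le u\mid X=x\big)\le\beta(x)\qquad\text{for all }Q.
$$
Under such a prior, every predictor has loss at most $u$ with probability at most $b$. When all $J_i=\mathbb R$, part (a) therefore follows from the next proposition by letting $\zeta\to0$.

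**Proposition 8.** *Suppose all $J_i=\mathbb R$, and put $C_0=2304\pi e^{11}$. For all $u,\zeta>0$ there is a $\big(u,(C_0u/r)^{r/2}+\zeta\big)$-diffuse prior.*

The proof uses a bound on the weighted volume of Hellinger balls, established in Section 4.3.

**Lemma 9.** *In the normalization of Section 3.2, for every $Q$ and every $\varepsilon>0$,*
$$
\int_{\{\theta:\ \ell(\theta,Q)\le\varepsilon r\}}e^{-5V(\theta)}d\theta\le(8\pi^2e^{10}\varepsilon)^{r/2}.
$$

*Proof of Proposition 8.* Put $\varepsilon=u/r$ and use the prior $\Pi_6$. Convexity gives $V(\theta/6)\le V(\theta)/6$, and hence
$$
Z_1\le6^rZ_6,\qquad \Pi_6\le6^r\Pi_1. \tag{14}
$$
Let $U_x(\theta)=V(\theta)-\log p_\theta(x)$. Its Hessian is $2\mathcal I+D$. Write $z_x$ for its minimizer, and set
$$
G=\{x:|z_x|_D\le\gamma^{-1}-\sqrt r\}.
$$

Under $\Pi_1$, the posterior is proportional to $e^{-U_x}$. Applying (6) to both the prior and the posterior gives $\mathbb E_{\Pi_1}|z_X|_D\le2\sqrt r$. Markov's inequality and (14) then give
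$$
\mathbb P_{\Pi_6}(X\notin G)\le\frac{6^r\cdot2\sqrt r}{\gamma^{-1}-\sqrt r}. \tag{15}
$$
For $x\in G$, (7) and (8) imply
$$
\sup_\theta e^{-U_x(\theta)}\le e^\gamma(8e/\pi)^{r/2}\int e^{-U_x}. \tag{16}
$$

Let $\bar p$ be the marginal density of $X$ under $\Pi_6$, with respect to $P_0$. The posterior density under $\Pi_6$ is $e^{-5V}e^{-U_x}/(Z_6\bar p(x))$. By Lemma 9 and (16), we may take $\beta=1$ outside $G$ and
$$
\beta(x)=e^\gamma(64\pi e^{11}\varepsilon)^{r/2}\,\frac{\int e^{-U_x}}{Z_6\,\bar p(x)}\qquad\text{for }x\in G.
$$
Since $\iint e^{-U_x(\theta)}d\theta\,P_0(dx)=Z_1$, (14) gives
$$
\mathbb E\beta(X)\le e^\gamma(C_0\varepsilon)^{r/2}+\mathbb P_{\Pi_6}(X\notin G).
$$
By (15), the claim follows for small enough $\gamma$. ∎

## 4 Appendix

We prove Lemmas 6, 7 and 9, extend Theorem 1(a) to all regular models, and prove Proposition 2.

### 4.1 Proof of Lemma 6

Assume that $z=0$ and $U(0)=0$. Strong convexity gives $\langle\theta,\nabla U\rangle\ge|\theta|_D^2$ and $U\ge|\theta|_D^2/2$. Integration by parts along each ray, in polar coordinates, gives $\int\langle\theta,\nabla U\rangle e^{-U}=r\int e^{-U}$. This proves (6).

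For (7), we combine the gradient-image argument from Monge–Ampère theory [12] with the reverse Santaló inequality [6]. Write $|S|$ for volume and $S^\circ$ for the polar body. We use two published bounds:

- Kuperberg [13]: $|K||K^\circ|\ge\pi^r/r!$ for every symmetric convex body $K\subset\mathbb R^r$.
- Rogers and Shephard [18]: $|\operatorname{conv}(S\cup-S)|\le2^r|S|$ for every convex body $S$ containing $0$.

Take $K=\operatorname{conv}(S\cup-S)$ and note that $K^\circ\subseteq S^\circ$. For $S$ with $0$ in its interior, this gives
$$
|S||S^\circ|\ge\frac{(\pi/2)^r}{r!}\ge\Big(\frac\pi{2r}\Big)^r. \tag{17}
$$

Let $S=\{U\le r/2\}$, which lies in $\{|\theta|_D\le\sqrt r\}$. If $y$ is in the interior of $(r/2)S^\circ$, then $U-\langle y,\cdot\rangle$ is positive on $\partial S$ and vanishes at $0$. It therefore has a minimum inside $S$, so $y\in\nabla U(S)$. Consequently,
$$
(r/2)^r|S^\circ|\le|\nabla U(S)|=\int_S\det\nabla^2U\le A|S|.
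$$
With (17), this gives $A|S|^2\ge(\pi/4)^r$. Finally, $\int e^{-U}\ge e^{-r/2}|S|$. ∎

### 4.2 Proof of Lemma 7

We first find coordinates in which the information is bounded on an arbitrarily large ball. The argument resembles the exchange algorithm for barycentric spanners [3], except that the base point moves at each exchange.

**Lemma 10.** *There is $\Gamma\ge1$, depending only on $M$, with the following property. For every $K>0$ there are $\theta_1$ and an invertible matrix $A$ such that $\widetilde{\mathcal I}(z)=A^\top\mathcal I(\theta_1+Az)A$ satisfies*
$$
\widetilde{\mathcal I}(0)\succeq\mathrm{Id},\qquad \widetilde{\mathcal I}(z)\preceq\Gamma\,\mathrm{Id}\quad\text{for }\|z\|_2\le K .
$$

*Proof.* Call $S\subseteq\{1,\dots,n\}$ a basis if $(m_j)_{j\in S}$ is a basis of $\mathbb R^r$, and let $(e_j^S)_{j\in S}$ be the dual basis. There are finitely many bases, so some $\mu\ge1$ bounds all the numbers $\|e_j^S\|_2$ and $|m_i^\top e_j^S|$.

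A *state* is a pair $(S,\theta)$ with $S$ a basis. Its *strengths* are $s_j=\Phi_j''(m_j^\top\theta)^{1/2}>0$ for $j\in S$. Its matrix $A$ has columns $e_j^S/s_j$.

Start from any state. Suppose there are $i$ and $z$ with $\|z\|_2\le K$ such that
$$
s'\|A^\top m_i\|_\infty>2\mu,\qquad\text{where } t=m_i^\top(\theta+Az),\quad s'=\Phi_i''(t)^{1/2}. \tag{18}
$$
Choose $j\in S$ with $|m_i^\top e_j^S|/s_j=\|A^\top m_i\|_\infty$. Then $s'>2s_j$. Move to the state
$$
S'=(S\setminus\{j\})\cup\{i\},\qquad\theta'=\theta+\frac{t-m_i^\top\theta}{m_i^\top e_j^S}\,e_j^S .
$$
The set $S'$ is a basis because $m_i^\top e_j^S\ne0$. If $i\in S$, then necessarily $j=i$.

We have $m_i^\top\theta'=t$, while $m_l^\top\theta'=m_l^\top\theta$ for $l\in S\setminus\{j\}$. So the move replaces the strength $s_j$ by $s'$ and preserves the others. In particular, the sum of the reciprocal strengths decreases by at least $1/(2s_j)$. Also, $|t-m_i^\top\theta|\le\sqrt rK\|A^\top m_i\|_\infty$, so
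$$
\|\theta'-\theta\|_2\le\mu\sqrt rK/s_j .
$$

The total distance traveled is therefore at most $2\mu\sqrt rK$ times the initial sum of reciprocal strengths. Thus all visited points lie in one compact set. By continuity of the $\Phi_i''$, the strengths remain bounded. Their product at least doubles at each move, so the process stops.

At the final state $(S,\theta_1)$, condition (18) fails for all $i$ and all $\|z\|_2\le K$. For such $z$, it follows that $\operatorname{tr}\widetilde{\mathcal I}(z)\le4\mu^2nr=:\Gamma$. The rows in $S$ alone contribute $\mathrm{Id}$ to $\widetilde{\mathcal I}(0)$. ∎

Since $\Gamma$ does not depend on $K$, we can finish with a perturbation in the manner of Ekeland [11]. By uniform continuity, choose $\delta>0$ such that
$$
\det(B+\delta\,\mathrm{Id})\le\det B+\gamma\qquad\text{whenever }0\preceq B\preceq\Gamma\,\mathrm{Id}.
$$
Set
$$
a=\gamma^2\sqrt\delta,\qquad K=\frac{r\log\Gamma}{a}+\frac1{\gamma\sqrt\delta},
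$$
and apply Lemma 10. Let $z_0$ maximize $\log\det\widetilde{\mathcal I}(z)-a\|z\|_2$ over $\|z\|_2\le K$. Comparison with $z=0$ shows that
$$
0\le a\|z_0\|_2\le\log\det\widetilde{\mathcal I}(z_0)\le r\log\Gamma .
$$
Hence the ball $\|z-z_0\|_2\le1/(\gamma\sqrt\delta)$ lies inside $\|z\|_2\le K$. On the smaller ball, maximality gives
$$
\log\det\widetilde{\mathcal I}(z)-\log\det\widetilde{\mathcal I}(z_0)\le a\|z-z_0\|_2\le\gamma .
$$
It follows that $\|\nabla\log\det\widetilde{\mathcal I}(z_0)\|_2\le a\le\gamma\sqrt\delta$. Since $\det\widetilde{\mathcal I}(z_0)\ge1$, it also follows that on this ball
$$
\det(\widetilde{\mathcal I}(z)+\delta\,\mathrm{Id})\le(e^\gamma+\gamma)\det\widetilde{\mathcal I}(z_0)\le e^{2\gamma}\det\widetilde{\mathcal I}(z_0).
$$
These are (9) and (8), with $\theta_0=\theta_1+Az_0$ and $D=\delta(AA^\top)^{-1}$. ∎

### 4.3 Proof of Lemma 9

The set $E=\{\theta:\ell(\theta,Q)\le\varepsilon r\}$ is closed, and we may assume that it is nonempty. The function $F$ is strictly convex and has a minimum, so it is coercive. Let $\theta^*$ minimize $F$ on $E$, and put $\eta_i^*=m_i^\top\theta^*$.

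For $\theta\in E$, write
$$
H_i=H(P_{i,\eta_i},P_{i,\eta_i^*}),\qquad f_i=\Phi_i(\eta_i)+\Phi_i(\eta_i^*).
$$
The triangle inequality and the choice of $\theta^*$ give
$$
\sum_iH_i^2\le4\varepsilon r,\qquad\sum_if_i\le2F(\theta). \tag{19}
$$
Direct computation gives $H_i^2=1-e^{-B_i}$, where
$$
B_i=\frac{\Phi_i(\eta_i)+\Phi_i(\eta_i^*)}2-\Phi_i\Big(\frac{\eta_i+\eta_i^*}2\Big)\le\frac{f_i}2
$$
is the midpoint gap of $\Phi_i$.

Define
$$
\sigma_i(t)=\int_{\eta_i^*}^te^{\kappa_iv/2}dv.
$$
A function with second derivative $e^{\kappa_it}$ has midpoint gap exactly $\sigma_i(\eta_i)^2/8$ between $\eta_i^*$ and $\eta_i$. On that interval $\Phi_i\le f_i$, so (11) gives $\Phi_i''(t)\ge w_ie^{-2f_i}e^{\kappa_it}$. Therefore
$$
H_i^2\ge B_ie^{-B_i}\ge\frac{w_i}8e^{-5f_i/2}\sigma_i(\eta_i)^2 .
$$
Since $w_i\le1$, we obtain
$$
\Big(1+\frac{\sigma_i(\eta_i)^2}{8\varepsilon}\Big)^{w_i}
\le e^{5w_if_i/2}\Big(1+\frac{H_i^2}{\varepsilon w_i}\Big)^{w_i}
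\le\exp\Big(\frac{5f_i}2+\frac{H_i^2}\varepsilon\Big). \tag{20}
$$

Now set
$$
\varphi_i(t)=\frac{e^{\kappa_it/2}}{1+\sigma_i(t)^2/(8\varepsilon)} .
$$
The substitution $y=\sigma_i(t)$ shows that $\int\varphi_i\le\pi\sqrt{8\varepsilon}$. By (10), (19) and (20), every $\theta\in E$ satisfies
$$
\prod_i\varphi_i(m_i^\top\theta)^{w_i}\ge\exp\big(\tfrac12\langle g,\theta\rangle-5F(\theta)-4r\big)\ge e^{-5V(\theta)-5r}.
$$
The last step uses $\frac12|\langle g,\theta\rangle|\le\frac12|\theta|_D\le1+\frac52|\theta|_D^2$. Integrating over $E$ and applying Lemma 5 gives $\int_Ee^{-5V}\le e^{5r}(\pi\sqrt{8\varepsilon})^r$. ∎

### 4.4 Proof of Theorem 1(a) for general regular models

Suppose that some $J_i\ne\mathbb R$. As before, $M$ has full column rank and no zero rows. Fix $u=\varepsilon r$ and $\zeta>0$. We show that near the boundary of $\Theta$, the model nearly splits into independent blocks. Proposition 8 handles one block, and all the others are one-dimensional.

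**The blocks.** The closure $\overline\Theta$ is a polyhedron with lineality space
$$
N=\{v:m_i^\top v=0\text{ whenever }J_i\ne\mathbb R\}.
$$
Put $r_0=\dim N$ and $q=r-r_0\ge1$. Choose a chain of faces $\mathcal F_0\subset\dots\subset\mathcal F_q=\overline\Theta$ with $\dim\mathcal F_j=r_0+j$. Choose $z_j$ in the relative interior of $\mathcal F_j$.

For each $i$ and $j$, either $m_i^\top z_j\in J_i$, or $m_i^\top\theta$ equals one endpoint of $J_i$ on all of $\mathcal F_j$. Assign row $i$ to *block* $j$ if $j$ is the least index with $m_i^\top z_j\in J_i$. Such an index exists because $z_q\in\Theta$. Every block $j\ge1$ is nonempty, because some defining inequality of $\overline\Theta$ is tight on $\mathcal F_{j-1}$ but not on $\mathcal F_j$.

For $v\in N$ and $0<t_j\le1/(2q)$, put
$$
\theta(v,t)=z_0+v+\sum_{j=1}^qt_j(z_j-z_0).
$$
This point lies in $\Theta$, since the interior point $z_q$ receives positive weight.

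Define an *ideal model* with independent observations, in which row $i$ has natural parameter
$$
m_i^\top(z_0+v)\quad\text{in block }0,\qquad\quad m_i^\top\big(z_0+t_j(z_j-z_0)\big)\quad\text{in block }j\ge1 .
$$
These values lie in $J_i$. For a row in block $j\ge0$, the true parameter $m_i^\top\theta(v,t)$ differs from the ideal one by
$$
\sum_{l>j}t_l\,m_i^\top(z_l-z_0). \tag{21}
$$
Let $\ell_j$ be the contribution of block $j$ to the loss in the ideal model.

**The prior for block $0$.** The rows that vary with $v$ have $J_i=\mathbb R$, and their restriction to $N$ has rank $r_0$. Proposition 8 gives a prior on $v$ that is $\big(4u,(4C_0u/r_0)^{r_0/2}+\zeta\big)$-diffuse for this block. If $r_0=0$, the same holds trivially, with the power read as $1$.

**The prior for block $j\ge1$.** Fix any $b_j\in(0,1/(2q)]$. The ideal law $R_t$ of this block is a one-parameter exponential family in $t=t_j$. Write $\rho_t$ for its density. Its sufficient statistic is $T=\sum_i m_i^\top(z_j-z_0)X_i$, summed over the block.

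Since $J_i$ is open, Fatou's lemma shows that $\Phi_i\to\infty$ at each finite endpoint. By the formula $H_i^2=1-e^{-B_i}$ of Section 4.3, the Hellinger affinity between $R_t$ and $R_{b_j}$ tends to zero as $t\to0$. By continuity, there is a largest $a_j\in(0,b_j)$ with $\mathrm{TV}(R_{a_j},R_{b_j})=1/4$. We claim that
$$
\int\sup_{t\in[a_j,b_j]}\rho_t\le3. \tag{22}
$$

To see this, let $T_0$ be a median of $T$ under $R_{b_j}$. Let $\psi$ equal $1$ when $T>T_0$ and $0$ when $T<T_0$. On $\{T=T_0\}$, give it the value in $[0,1]$ that makes $\mathbb E_{b_j}\psi=1/2$. Then $\alpha(t)=\mathbb E_t\psi$ lies in $[1/4,3/4]$ for $t\in[a_j,b_j]$, and
$$
\alpha'(t)=\mathbb E_t[(T-T_0)(\psi-\alpha(t))]\ge\tfrac14\mathbb E_t|T-T_0|\ge\tfrac18\mathbb E_t|T-\mathbb E_tT|=\tfrac18\int|\partial_t\rho_t| .
$$
Hence $\int_{a_j}^{b_j}\!\int|\partial_t\rho_t|\,dt\le2$, which proves (22).

Let $y_j(t)$ be the square root of the summed squared Hellinger distance, within the block, between the parameters $t$ and $b_j$. This function is continuous, and $y_j(b_j)=0$. Since $\mathrm{TV}(R_t,R_{b_j})\le\sqrt2\,y_j(t)$, we have $y_j(a_j)>1/6$. Draw $Y_j$ uniformly from $[0,1/6]$, and let $t_j$ be the largest point of $[a_j,b_j]$ with $y_j(t_j)=Y_j$.

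**Combining the blocks.** Draw $v,t_1,\dots,t_q$ independently. For every $Q$, the triangle inequality gives
$$
\big|Y_j-\ell_j(b_j,Q)^{1/2}\big|\le\ell_j(t_j,Q)^{1/2}.
$$
The event $\sum_{j\ge1}\ell_j(t_j,Q)\le4u$ therefore confines $(Y_1,\dots,Y_q)$ to a Euclidean ball of radius $2\sqrt u$. Its prior probability is at most $6^q(8\pi eu/q)^{q/2}$.

The posterior probability of this event is at most its prior probability times the ratio of the maximal likelihood to the marginal density. By (22), that ratio has expectation at most $3^q$. Since $18^2\cdot2\pi e\le C_0$, the prior on $t$ is $\big(4u,(4C_0u/q)^{q/2}\big)$-diffuse for blocks $1,\dots,q$ taken together.

In the ideal model, the posterior of $(v,t)$ factorizes, and the two functions $\beta$ depend on independent data. Hence every predictor satisfies
$$
\mathbb P_{\rm ideal}\Big(\sum_{j=0}^q\ell_j\le4u\Big)\le\Big[\Big(\frac{4C_0u}{r_0}\Big)^{r_0/2}+\zeta\Big]\Big(\frac{4C_0u}q\Big)^{q/2}. \tag{23}
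$$
This holds for every choice of $b_1,\dots,b_q$.

**Returning to the true model.** Let $\Delta_j$ be the summed squared Hellinger distance between the true and ideal laws of the rows in block $j$. By (21), $\Delta_q=0$.

Choose $b_1\ge b_2\ge\dots\ge b_q$ successively. Once the prior for block $j<q$ is fixed, (21), continuity and bounded convergence allow us to take $b_{j+1}$ so small that
$$
\mathbb E\sup_{0<t_{j+1},\dots,t_q\le b_{j+1}}\Delta_j\le\zeta/q .
$$
Then $\Delta=\sum_j\Delta_j$ has mean at most $\zeta$. The true and ideal joint laws of $(v,t,X)$ are thus within $\mathbb E\sqrt{2\Delta}\le\sqrt{2\zeta}$ in total variation.

If the true loss and $\Delta$ are both at most $u$, then the ideal loss is at most $4u$. Consequently,
$$
\inf_\theta P_\theta\big(\ell(\theta,\hat Q)\le u\big)\le\mathbb P_{\rm ideal}\Big(\sum_j\ell_j\le4u\Big)+\frac\zeta u+\sqrt{2\zeta}.
$$
Apply (23), let $\zeta\to0$, and use $r^r\le2^rr_0^{r_0}q^q$. The resulting bound is $(8C_0u/r)^{r/2}$. This proves (3) with $C=8C_0$. ∎

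### 4.5 Proof of Proposition 2

We may assume that $r=\operatorname{rank}(M)\ge1$. Discard zero rows, and reparametrize so that $d=r$ and $M^\top M=\mathrm{Id}$. Let $\theta\sim N(0,b^2\,\mathrm{Id})$.

For a prior $\Pi$ with Fisher information $\mathcal J(\Pi)$, Efroimovich's inequality [10, 2] states that
$$
\frac{e^{2h(\theta\mid X)/r}}{2\pi e}\ge\frac r{\mathcal J(\Pi)+\mathbb E\operatorname{tr}\mathcal I(\theta)}.
$$
Here $\mathcal J(\Pi)=r/b^2$ and $\operatorname{tr}\mathcal I\le rL/s$. Apply Lemma 5 to the posterior, with $w_i=\|m_i\|_2^2$ and $u_i=m_i/\|m_i\|_2$. Jensen's inequality gives
$$
\sum_ie^{2h(\eta_i\mid X)}=\sum_iw_ie^{2h(u_i^\top\theta\mid X)}\ge r\,e^{2h(\theta\mid X)/r}\ge\frac{2\pi e\,r}{b^{-2}+L/s}.
$$
Letting $b\to\infty$ proves the bound on $R_{\rm ent}$. The bound on $R_2$ follows from $R_{\rm ent}\le2\pi eR_2$.

In the Gaussian model, least squares has prediction risk $rs/L$ at every $\theta$. Thus $R_{\rm ent}\le2\pi eR_2\le2\pi e\,rs/L$, and both bounds are equalities. ∎
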